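# Common Entropy of Random Confounders and Mediators: A π²/6 − 1 Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the simplest latent variable that explains the dependence between two discrete variables compares with the latent variable that produced it. The entropy of the simplest one is the common entropy, and causal discovery uses the fact that it cannot exceed the entropy of the true confounder. We determine the gap to first order when the mechanisms are drawn uniformly at random. Suppose the confounder is uniform on $k\to\infty$ states and the smaller observed alphabet has $N$ states. Then the ratio of the two entropies tends to the strongest negative correlation of two exponential variables with mutual information at most $\lim(\ln N)/k$. For large observed alphabets the ratio is $\pi^2/6-1\approx0.645$. Our formula covers every confounder distribution, and we also treat the other Rényi orders for uniform confounders. As a consequence, no random confounder or mediator, whatever its entropy, produces common entropy above $(\pi^2/6-1+o(1))\ln\ln N$, and this bound is attained.

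## 1 Introduction

A dependence between two measurements is often explained by a hidden common cause. The joint distribution does not determine this cause, so one needs a rule for choosing among the candidates. A natural rule is to choose the simplest. For discrete $X,Y$, the least entropy of a variable that makes them conditionally independent is their *common entropy* $G_1(X,Y)$ [10].

Kocaoglu, Shakkottai, Dimakis, Caramanis and Vishwanath [8] built a causal test on this quantity. In the *latent graph* $X\leftarrow Z\to Y$ we have $G_1(X,Y)\le H(Z)$. They conjectured that common entropy is large when $X$ acts directly on $Y$ through a random mechanism. Their test therefore reports the latent graph when common entropy is small. To exclude the *mediator graph* $X\to Z\to Y$, they assume that mediators have high entropy. They also use $H(Z)$ as the benchmark for LatentSearch, their algorithm for estimating $G_1$.

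The last two choices treat the entropy of the true latent as a proxy for common entropy. This raises a question: *in a random latent graph, how much of the entropy of the true confounder does the simplest confounder keep?*

One might expect it to keep everything once the observed alphabets are large, since its number of states cannot be reduced. We show that it keeps a fraction $\pi^2/6-1$. The reason is that the joint distribution has a floor. After rescaling, a typical entry is an average $\frac1k\sum_z a_zb_z$, where the lists $a$ and $b$ look like exponential samples. Even if the lists are sorted in opposite orders, this average is about
$$\int_0^1\ln u\,\ln(1-u)\,du=2-\frac{\pi^2}6 .$$
A single latent state can therefore absorb about 35.5% of the probability. We prove that the remainder costs $\ln k$ per unit of probability, and that no other decomposition does better to first order. With smaller alphabets, opposite orders no longer occur and the floor rises.

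We make the following contributions:

- In Section 2, we describe the random models and the transport problem that gives the height of the floor.
- In Section 3, we give a first-order formula for the common entropy of random latent and mediator graphs. It allows any confounder distribution and any relative sizes of the three alphabets. We also show that Rényi orders below and above 1 behave differently.
- In Section 4, we obtain a sharp doubly logarithmic ceiling on common entropy in these models, and a deterministic version of it. It follows that high mediator entropy does not separate the mediator graph from the latent graph.

Proofs and related work are in the Appendix.

**Notation:** Logarithms are natural and $[n]=\{1,\dots,n\}$. Rényi entropy is $H_r(W)=\frac1{1-r}\ln\sum_jP(W=j)^r$, and $H_1=H$. The supports of $X,Y,Z$ are $[m],[n],[k]$, and
$$N=\min\{m,n\},\qquad L=\ln N,\qquad K=\min\{k,L\}.$$
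We write $P$ for probabilities within a causal model and for the matrix $P(x,y)$. Limits are taken along arbitrary sequences of parameters. For random quantities they hold in probability, and "whp" means with probability tending to 1.

## 2 Random Latent Models and Information-Constrained Transport

**Definition 1** ([8, 10]). A finite variable $W$, jointly distributed with $X,Y$, is *admissible* if $X$ and $Y$ are independent given $W$. The Rényi common entropy $G_r(X,Y)$ is the infimum of $H_r(W)$ over admissible $W$.

Call a nonnegative matrix of rank at most one a *piece*, and call the sum $|Q|$ of the entries of a matrix $Q$ its *mass*. Admissible variables correspond to decompositions of $P$ into pieces. For a nonnegative $Q$ with $|Q|\le1$, let $\mathcal G(Q)$ be the infimum of $\sum_jw_j\ln(1/w_j)$ over decompositions of $Q$ into pieces of masses $w_j$. Then $G_1(X,Y)=\mathcal G(P)$.

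We use the uniform generative model of [8], but leave the distribution of the confounder free.

**Definition 2.** In the *random latent graph*, $Z$ has a given distribution $p=(p_z)$, and all $P(X|z)$ and $P(Y|z)$ are independent uniform points of their simplices. In the *random mediator graph*, $P(X)$ and all $P(Z|x)$ and $P(Y|z)$ are independent uniform points of their simplices, and we put $p_z=1/k$.

A uniform point of a simplex is a normalized vector of exponential variables. The relevant quantity turns out to be how negatively two such variables can be correlated under an information constraint.

**Definition 3.** For $\kappa\ge0$, let
$$\gamma(\kappa)=\sup\{1-\mathbb E[\xi\eta]:\ \xi,\eta\sim\mathrm{Exp}(1),\ I(\xi;\eta)\le\kappa\},$$
and let
$$\Phi(p,L)=\sup\Big\{\sum_z\gamma(\kappa_z)\,p_z\ln\frac1{p_z}:\ \kappa_z\ge0,\ \sum_z\kappa_z\le L\Big\}.$$

**Lemma 1.** *The function $\gamma$ is continuous, nondecreasing and concave. It satisfies $0<\gamma(\kappa)\le\sqrt{8\kappa}$ for $\kappa>0$, and*
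$$\gamma(\infty):=\lim_{\kappa\to\infty}\gamma(\kappa)=\frac{\pi^2}6-1.$$

## 3 Common Entropy versus the Entropy of the True Latent

**Theorem 1.** *Consider the random latent graph with arbitrary $p$, or the random mediator graph. If $K\to\infty$, then*
$$G_1(X,Y)=\Phi(p,\ln N)+o(\ln K).$$

The observed alphabets supply a budget of $\ln N$ nats, which is divided among the latent states. A state that receives $\kappa_z$ keeps a fraction $\gamma(\kappa_z)$ of its contribution to the entropy. When there are few states, every state can be saturated.

**Corollary 1.** *If $k\to\infty$ and $k=o(\ln N)$, then in both models*
$$G_1(X,Y)=\Big(\frac{\pi^2}6-1\Big)H(Z)+o(\ln k).$$
*If $p$ is uniform, or is itself drawn uniformly from the simplex as in [8], then $G_1(X,Y)/H(Z)\to\pi^2/6-1$.*

For a uniform latent, the ratio falls from this value to zero in the window $k=\Theta(\ln N)$.

**Corollary 2.** *Suppose $p$ is uniform, $K\to\infty$, and $(\ln N)/k\to\kappa\in[0,\infty]$. Then in both models $G_1(X,Y)/H(Z)\to\gamma(\kappa)$.*

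The proof also describes how an admissible variable can spread its mass. In the setting of Corollary 2 with $\kappa>0$, one state can carry mass $1-\gamma(\kappa)-o(1)$, and $o(k)$ states together can carry at most $1-\gamma(\kappa)+o(1)$. This determines the other Rényi orders.

**Theorem 2.** *In the setting of Corollary 2, let $\kappa\in(0,\infty]$ and fix $r$.*

1. *If $0\le r<1$, then $G_r(X,Y)=\ln k-O(1)$ whp.*
2. *If $1<r<\infty$, then $G_r(X,Y)\to\dfrac r{r-1}\ln\dfrac1{1-\gamma(\kappa)}$.*

Thus orders below 1 recover the entropy of the true latent up to a constant, order 1 recovers a fixed fraction of it, and orders above 1 stay bounded.

## 4 A Doubly Logarithmic Ceiling and the Mediator Assumption

Since the budget is $\ln N$, only about $\ln N$ states can receive a substantial share. This limits the common entropy of every random latent model.

**Corollary 3.** *Let $N\to\infty$, with $k$ and $p$ arbitrary. In both models,*
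$$G_1(X,Y)\le\Big(\frac{\pi^2}6-1+o(1)\Big)\ln\ln N .$$
*Equality holds for uniform $p$ with $k=\lfloor\ln N/\ln\ln N\rfloor$.*

The test of [8] compares common entropy with $\theta=\alpha\min\{H(X),H(Y)\}$ for a constant $\alpha\in(0,1)$. In our models $\theta=\alpha\ln N-O(1)$ whp. With common entropy computed exactly, Corollary 3 has two consequences.

First, the test labels the random latent graph correctly whp with no bound on the entropy of the confounder.

Second, it gives the same label to the random mediator graph, for every $k$. When $k=m=n$, the mediator has entropy $(1-o(1))\ln n>\theta$, so it satisfies Assumption 2 of [8]. Yet the observed distribution is exactly that of a latent graph with a confounder of entropy $O(\ln\ln n)$.

The order $\ln\ln N$ does not depend on randomness. It follows from the next theorem, which is also our main tool for the upper bound in Theorem 1.

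**Theorem 3.** *Let $\omega,\nu$ be nonnegative vectors, each with sum at most 1. Suppose $M(x,y)=\langle f_x,g_y\rangle\ge\delta>0$ for all $x,y$, where the vectors have norm at most $R$ in a Euclidean space of any dimension. Let $Q(x,y)=\omega(x)\nu(y)M(x,y)$ have mass at most 1. If $M$ has at most $e^\ell$ distinct rows or at most $e^\ell$ distinct columns, with $\ell\ge2$, then for every $\epsilon\in(0,1)$,*
$$\mathcal G(Q)\le(|Q|+\epsilon)\ln\ell+C(R,\delta,\epsilon).$$

## 5 Conclusions

We computed the common entropy of random latent and mediator graphs to first order. The simplest confounder keeps at most a fraction $\pi^2/6-1$ of the entropy of the true one, up to an error $o(\ln K)$, and a transport problem gives the exact fraction. The results are asymptotic. The extreme constant requires $N$ superexponential in $k$, and Theorem 1 does not determine the ratio when $H(Z)=o(\ln K)$. We do not know whether LatentSearch finds decompositions as good as those constructed here.

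## 6 Appendix

### 6.1 Detailed Background

**Decompositions.** The functional $\mathcal G$ is subadditive. If $Q$ is a sum of $R$ pieces, Jensen's inequality gives
$$\mathcal G(Q)\le|Q|\ln(R/|Q|)\le|Q|\ln R+1.\tag{1}$$
We call $\mathcal G(Q)$ the *cost* of $Q$.

**Quoted results.** Besides standard inequalities, we use two results. Let $\|M\|_*$ be the least $\sum_i|c_i|$ over representations $M=\sum_ic_is_it_i^{\top}$ with sign vectors $s_i,t_i$.

- *Grothendieck's inequality* [9]. If $M(x,y)=\langle f_x,g_y\rangle$ for real vectors of norm at most $R$, then $\|M\|_*\le2R^2$.
- *Linear Bernoulli factory* [6, Theorem 1]. For each $\delta'\in(0,1)$ there is a randomized procedure that reads independent flips of a coin of unknown mean $q$. Whenever $2q\le1-\delta'$, it outputs a bit of mean exactly $2q$ and reads at most $19/\delta'$ flips in expectation.

**A common form for the two models.** Order the states so that $p_1\ge\dots\ge p_k>0$. Then $p_z\le1/z$. For nonempty $J\subseteq[k]$, put
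$$\langle a,b\rangle_J=\sum_{z\in J}p_za_zb_z,\qquad p(J)=\sum_{z\in J}p_z,\qquad s_J=\max_{z\in J}p_z,$$
and let $\|\cdot\|_J$ be the corresponding seminorm. We omit $J$ when $J=[k]$.

Let $\nu$ be uniform on $[n]$ and $\tilde b_{yz}=nP(y|z)$. In the latent graph, let $\omega$ be uniform on $[m]$ and $\tilde a_{xz}=mP(x|z)$. In the mediator graph, let $\omega=P(X)$ and $\tilde a_{xz}=kP(z|x)$. In both cases
$$P(x,y)=\omega(x)\nu(y)\langle\tilde a_x,\tilde b_y\rangle .$$
We generate $\tilde a,\tilde b$ by normalizing independent $\mathrm{Exp}(1)$ variables $a_{xz},b_{yz}$, independent of $\omega$. The vectors $a_x,b_y$ have law $\mu=\mathrm{Exp}(1)^{\otimes k}$. Let
$$\Omega_J=\Big\{a\in\mathbb R_+^k:\sum_{z\in J}p_za_z^4\le25\Big\}.$$
On $\Omega_J$ we have $\|a\|_J^2\le5$.

For i.i.d. centered $U_z$ with all moments finite, the Marcinkiewicz–Zygmund inequality gives $\mathbb E(\sum_Jp_zU_z)^{2q}\le C_qs_J^q$. An exponential variable has fourth moment 24, so
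$$\mu(\Omega_J^c)\le C_q\,s_J^{\,q}\quad\text{for every integer }q\ge1.\tag{2}$$

In the proofs of Theorems 1 and 2, $\epsilon\in(0,1/100)$ is fixed, and implied constants may depend on it. Call a row $x$ *regular* if $\|\tilde a_x-a_x\|\le\epsilon$, and define regular columns in the same way. If $x,y$ are regular and $a_x,b_y\in\Omega_J$, then
$$|\langle\tilde a_x,\tilde b_y\rangle_J-\langle a_x,b_y\rangle_J|\le5\epsilon,\qquad\|\tilde a_x\|_J,\ \|\tilde b_y\|_J\le3.\tag{3}$$
The *weight* of a set of rows or columns is its measure under $\omega$ or $\nu$.

**Lemma 2.** *If $K\to\infty$, the following hold whp, together with the analogues of (a) and (c) for columns.*

*(a) The irregular rows have weight at most $K^{-2}$.*

*(b) $\sum_z|P(Z=z)-p_z|\le\epsilon$.*

*(c) $m\sum_xP(X=x)^2\le4$. Hence every $S\subseteq[m]$ satisfies $\omega(S)\le2\sqrt{|S|/m}$ and $P(X\in S)\le2\sqrt{\omega(S)}$.*

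*Proof.* (a) A normalized exponential vector is independent of its sum. Therefore $\mathbb E(\tilde b_{yz}-b_{yz})^2=\mathbb E[\tilde b_{yz}^2]/n\le2/n$, and a column is irregular with probability $O(1/N)=O(e^{-K})$. The same holds for rows of the latent graph.

In the mediator graph, $\tilde a_x=a_x/\bar a_x$ with $\bar a_x=\frac1k\sum_za_{xz}$. The row is regular if $a_x\in\Omega$ and $|\bar a_x-1|\le\epsilon/5$. By the moment bound above, this fails with probability $O(k^{-3})$. Markov's inequality now gives (a).

(b) Only the mediator graph needs an argument. There $P(Z=z)$ has mean $1/k$ and variance at most $k^{-2}\,\mathbb E\sum_x\omega(x)^2\le2/(mk^2)$. So the sum has expectation at most $\sqrt{2/m}$.

(c) For a uniform point $u$ of the simplex on $[n]$, the nonnegative variable $n\sum_yu_y^2$ tends to 2 in probability and has mean $2n/(n+1)$. It therefore tends to 2 in $L^1$. The law of $Y$ is a mixture of such points, with mixing weights independent of them. Convexity gives $n\sum_yP(Y=y)^2\le4$ whp. The same argument applies to $X$. The last two bounds follow from Cauchy–Schwarz, since $\omega$ is either uniform or the law of $X$. ∎

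### 6.2 Detailed Related Work

**Common entropy.** Kumar, Li and El Gamal [10] introduced common entropy and computed it for binary pairs. For log-concave densities it is within a constant of the mutual information [11]. In general it is NP-hard to compute [4]. The reduction in [4] also removes one piece from a matrix and splits the rest into rows. Yu and Tan [16] survey the theory for many independent copies and the connection with nonnegative rank.

The standard lower bound is Wyner's common information [15], which cannot give Theorem 1. In the random latent graph it is at most $I(X;Z)+I(Y;Z)$. Each term has expectation at most $\ln2$, because $\mathbb E\,n\sum_yP(y|z)^2\le2$.

The closest earlier result we know is an example of Harsha, Jain, McAllester and Radhakrishnan [5]. They consider two $k$-bit strings forced to agree in a random coordinate. Wyner's common information is bounded, but an isoperimetric argument shows that generating the pair without shared randomness takes $\Theta(\log k)$ bits. Our lower bound rests on the same principle, that large sets in a product space contain pairs with small entries. To get the exact constant we control many pieces at once, and we work on a random sample of the space. We know of no earlier first-order formula for the models of [8].

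**Methods.** The function $\gamma$ is an instance of information-constrained optimal transport. Bai, Wu and Özgür [1] connected that problem with isoperimetry, and Lemma 4(i) is in their spirit. The minimum correlation $1-\pi^2/6$ of two exponential variables is classical [13]. Lemma 3 is Marton's coupling [12]. Lemma 5 adapts the container argument of Kleitman and Winston [7], which was applied to random vertex samples in [2]. Sampling pieces to reduce their number follows Newman [14] and Braun et al. [3]. We combine this sampling with Huber's Bernoulli factory [6] to obtain an exact decomposition.

### 6.3 Proof of Lemma 1

With the marginals fixed, mutual information is convex in the joint law and the objective is linear. So $\gamma$ is concave. It is clearly nondecreasing, with $\gamma(0)=0$.

For $t>0$, the Donsker–Varadhan inequality and the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give
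$$-t\,\mathbb E[\xi\eta]\le\kappa-t+2t^2.$$
Optimizing $t$ gives $\gamma(\kappa)\le\sqrt{8\kappa}$. Together with concavity, this proves continuity.

By the rearrangement inequality,
$$\mathbb E[\xi\eta]\ge\int_0^1\ln u\,\ln(1-u)\,du=\sum_{j\ge1}\frac1{j(j+1)^2}=2-\frac{\pi^2}6 .$$
To approach this value, split $[0,1]$ into $j$ equal intervals, choose one uniformly, and draw $U,U'$ independently and uniformly from it. Then $\xi=-\ln U$ and $\eta=-\ln(1-U')$ have mutual information $\ln j$. Interval averages converge in $L^2$, so $\mathbb E[\xi\eta]$ tends to the integral. This identifies $\gamma(\infty)$, and positivity follows from concavity. ∎

### 6.4 Proof of Theorem 1: The Height of the Floor

Define
$$\Gamma_J=\sup\Big\{\sum_{z\in J}p_z\gamma(\kappa_z):\ \kappa_z\ge0,\ \sum_{z\in J}\kappa_z\le L\Big\},\qquad\tau_J=p(J)-\Gamma_J\ge0.$$
By concavity, multiplying an allocation $(\kappa_z)$ by $\lambda\le1$ keeps at least a fraction $\lambda$ of its value. We show that $\tau_J$ is the height of the floor of $\langle a_x,b_y\rangle_J$.

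**Lemma 3.** *Let $\mu'\le e^D\mu$ be a probability measure on $\Omega_J$. There is a coupling of $a\sim\mu'$ and $\xi\sim\mu$ with $\mathbb E\|a-\xi\|_J^2\le7(Ds_J)^{1/4}$. If $(a,\xi)$ and $(b,\eta)$ are two such pairs on one probability space, then*
$$\mathbb E\,|\langle a,b\rangle_J-\langle\xi,\eta\rangle_J|\le10(Ds_J)^{1/8}.\tag{4}$$

*Proof.* Generate the coordinates in order, maximally coupling $\mu'(\cdot\mid a_1,\dots,a_{z-1})$ with $\mathrm{Exp}(1)$. Pinsker's inequality and the chain rule give $\sum_z\mathbb P(a_z\ne\xi_z)^2\le D/2$. Hence $\sum_Jp_z\mathbb P(a_z\ne\xi_z)\le\sqrt{Ds_J}$. Also $\mathbb E\sum_Jp_z(a_z-\xi_z)^4\le25+24$. Cauchy–Schwarz gives the first claim.

For (4), bound the difference by $\|a-\xi\|_J\|b\|_J+\|\xi\|_J\|b-\eta\|_J$ and use $\sqrt7(\sqrt5+\sqrt2)<10$. ∎

**Lemma 4.** *There is $\sigma=\sigma(\epsilon)\in(0,\epsilon/12]$ such that the following hold whenever*
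$$1\le D\le\sigma\min\{L,1/s_J\}.\tag{5}$$

*(i) If $A,B\subseteq\Omega_J$ have measure at least $e^{-D}$, then*
$$\mu^{\otimes2}\{(a,b)\in A\times B:\langle a,b\rangle_J\le\tau_J+2\epsilon\}\ge N^{-1+\epsilon/2}.$$

*(ii) There are $A,B\subseteq\Omega_J$ with $\mu(\Omega_J\setminus A),\ \mu(\Omega_J\setminus B)\le e^{-D}$ and*
$$\mu^{\otimes2}\{(a,b)\in A\times B:\langle a,b\rangle_J\le\tau_J-2\epsilon\}\le N^{-1-\epsilon/2}.$$

*Proof.* (i) Multiply a nearly optimal allocation by $1-\epsilon$. Since $\Gamma_J<1$, we obtain independent pairs $(\xi_z,\eta_z)$ with exponential marginals such that
$$I(\xi;\eta)\le(1-\epsilon)L,\qquad\mathbb E\langle\xi,\eta\rangle_J\le\tau_J+\epsilon.$$
The variance of $\langle\xi,\eta\rangle_J$ is at most $24s_J\le24\sigma$.

Use Lemma 3 to attach $a\sim\mu(\cdot|A)$ and $b\sim\mu(\cdot|B)$ so that $a-\xi-\eta-b$ is a Markov chain. For small $\sigma$, (4) and Markov's inequality show that the event $\langle a,b\rangle_J\le\tau_J+2\epsilon$ has probability at least $1-\epsilon/8$. Let $q$ be its probability under $\mu(\cdot|A)\otimes\mu(\cdot|B)$. Data processing gives
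$$(1-\epsilon)L\ge I(a;b)\ge(1-\epsilon/8)\ln(1/q)-\ln2 .$$
Thus $\ln(1/q)\le(1-3\epsilon/4)L+1$. The measure in (i) is at least $e^{-2D}q$, and $2D+1\le\epsilon L/4$.

(ii) Let $E=\{(a,b)\in\Omega_J^2:\langle a,b\rangle_J\le\tau_J-2\epsilon\}$ and $R=N^{1+\epsilon/2}$. Consider functions $0\le f\le R\mathbf 1_E$ whose marginals $f_1(a)=\int f\,d\mu(b)$ and $f_2(b)=\int f\,d\mu(a)$ are at most 1. They form a weakly compact subset of $L^2(\mu^{\otimes2})$. Choose one with the largest integral $t\le1$.

Put $A=\Omega_J\cap\{f_1<1\}$ and $B=\Omega_J\cap\{f_2<1\}$. Each omits measure at most $t$ from $\Omega_J$. Adding
$$\mathbf 1_E\min\{R-f,\ (1-f_1(a))(1-f_2(b))\}$$
to $f$ preserves the constraints. So $f=R$ almost everywhere on $E\cap(A\times B)$, and this set has measure at most $1/R$.

It remains to show $t\le e^{-D}$. Suppose not, and draw $(a,b)$ with density $f/t$. Both marginals are at most $e^D\mu$, and $I(a;b)\le\ln(R/t)\le(1+\epsilon)L$. Use Lemma 3 to attach $\xi,\eta\sim\mu$ in a Markov chain $\xi-a-b-\eta$. The coordinates of $\xi$ are independent, so
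$$\sum_zI(\xi_z;\eta_z)\le I(\xi;\eta)\le(1+\epsilon)L.$$
Therefore $\mathbb E\langle\xi,\eta\rangle_J\ge p(J)-(1+\epsilon)\Gamma_J\ge\tau_J-\epsilon$. Since $(a,b)\in E$, this contradicts (4) once $10\sigma^{1/8}<\epsilon$. ∎

Next we transfer (i) to all large subsets of the sampled rows and columns.

**Lemma 5.** *Assume (5), and let $N$ be large in terms of $\epsilon$. With probability at least $1-e^{-\sqrt N}$, any sets $S\subseteq\{x:a_x\in\Omega_J\}$ and $T\subseteq\{y:b_y\in\Omega_J\}$ with $|S|\ge3e^{-D}m$ and $|T|\ge3e^{-D}n$ contain $x\in S$, $y\in T$ with $\langle a_x,b_y\rangle_J\le\tau_J+2\epsilon$.*

*Proof.* The statement is symmetric, so assume $m=N$. Put $\rho=N^{-1+\epsilon/2}$ and $E(a)=\{b:\langle a,b\rangle_J\le\tau_J+2\epsilon\}$. For $F\subseteq[m]$, define
$$B_F=\Omega_J\setminus\bigcup_{x\in F}E(a_x),\qquad A_F=\{a\in\Omega_J:\mu(E(a)\cap B_F)<\rho\}.$$
By Lemma 4(i), one of $A_F,B_F$ has measure less than $e^{-D}$.

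Suppose $S,T$ violate the statement. Start with $F=\emptyset$. While some $x\in S$ has $a_x\notin A_F$, add it to $F$. Each step lowers $\mu(B_F)$ by at least $\rho$, so the process ends with $|F|\le1/\rho\le e^{-D}m$. At that point $a_x\in A_F$ for all $x\in S$, and $b_y\in B_F$ for all $y\in T$.

Now fix any $F$ with $|F|\le1/\rho$ and condition on $(a_x)_{x\in F}$. If $\mu(A_F)<e^{-D}$, the Chernoff bound shows that $A_F$ contains $2e^{-D}m$ or more of the other rows with probability at most $\exp(-e^{-D}N/3)$. If $\mu(B_F)<e^{-D}$, the same bound applies to the columns. A union bound over $F$ gives failure probability at most
$$\exp\big(2LN^{1-\epsilon/2}-N^{1-\epsilon/12}/3\big)\le e^{-\sqrt N}.\qquad∎$$

### 6.5 Proof of Theorem 1: Lower Bound

A sum of a few pieces is nearly constant on large rectangles, and every large rectangle reaches the floor. This limits the total mass of those pieces.

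**Proposition 1.** *There is $c=c(\epsilon)\in(0,\epsilon)$ such that the following holds whp. For every admissible $W$ with values in $\{1,2,\dots\}$, and every integer $1\le i\le cK$ with $ip_i\le c$,*
$$P(W>i)\ge\Gamma_{\{i+1,\dots,k\}}-20\epsilon .$$

*Proof.* Put $J=\{i+1,\dots,k\}$, $h=1+\ln(1+1/\epsilon)$ and $D=5hi/\epsilon^2$. For small $c$, condition (5) holds, and (2) gives $\mu(\Omega_J^c)\le\epsilon^4/32$.

Call a row *usable* if it is regular and $a_x\in\Omega_J$, and likewise for columns. By Hoeffding's inequality, the fraction of rows outside $\Omega_J$ is at most $\epsilon^4/16$, except with probability exponentially small in $N$. By Lemma 2, the unusable rows then have weight at most $\epsilon^2$, and so do the unusable columns. Whp these bounds and Lemma 5 hold for all the at most $K$ values of $i$. None of these events depends on $W$.

*Rounding.* Write $P(x,y,W=j)=w_j\,\omega(x)\nu(y)u_j(x)v_j(y)$, where $w_j=P(W=j)$ and $u_j,v_j\ge0$ have mean 1 under $\omega,\nu$. Write $P(x,y,Z=j)$ in the same way with $w'_j,u'_j,v'_j$. Then
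$$\sum_{j\le i}w_ju_j(x)v_j(y)\le\frac{P(x,y)}{\omega(x)\nu(y)}=\sum_{j\le i}w'_ju'_j(x)v'_j(y)+\langle\tilde a_x,\tilde b_y\rangle_J .$$
In the left sum, replace each function value $u$ by $\epsilon\lfloor u/\epsilon\rfloor$, and call the result $V(x,y)$. In the right sum, replace each function value $u$ by $\epsilon\lfloor u/\epsilon\rfloor+\epsilon$, and call the result $V'(x,y)$. Then $V-V'\le\langle\tilde a_x,\tilde b_y\rangle_J$. Averaging over $\omega\otimes\nu$ and using Lemma 2(b),
$$\mathbb EV\ge P(W\le i)-2\epsilon,\qquad\mathbb EV'\le1-p(J)+4\epsilon.\tag{6}$$

*Classes.* Group the rows into classes according to the $2i$ integers $\lfloor u_j(x)/\epsilon\rfloor$ and $\lfloor u'_j(x)/\epsilon\rfloor$. Under $\omega$, each integer is nonnegative with mean at most $1/\epsilon$, so it has entropy at most $h$. The class thus has entropy at most $2hi$. By Markov's inequality, the classes of weight below $e^{-2hi/\epsilon^2}$ have total weight at most $\epsilon^2$. The classes in which unusable rows carry more than half the weight have total weight at most $2\epsilon^2$.

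Call the remaining classes *good*. By Lemma 2(c), the number of usable rows in a good class is at least
$$\tfrac1{16}e^{-4hi/\epsilon^2}m\ge3e^{-D}m .$$
Treat the columns in the same way.

By Lemma 5 and (3), every product of two good classes contains a pair with $\langle\tilde a_x,\tilde b_y\rangle_J\le\tau_J+7\epsilon$. Both $V$ and $V'$ are constant on this product. Hence $V\le V'+\tau_J+7\epsilon$ on all of it.

Elsewhere we use $\omega\nu V\le P$. By Lemma 2(c), the rows and columns outside good classes carry mass at most $4\sqrt3\,\epsilon<7\epsilon$. Thus $\mathbb EV\le\mathbb EV'+\tau_J+14\epsilon$. Together with (6), this gives $P(W\le i)\le1-\Gamma_J+20\epsilon$. ∎

Now order the states of an admissible $W$ by decreasing probability. Then $w_j\le1/j$, so
$$H(W)\ge\sum_jw_j\ln j=\sum_{i\ge1}\ln(1+1/i)\,P(W>i).$$
The indices $i\le K$ not covered by Proposition 1 satisfy $1/i<1/(cK)$ or $1/i<p_i/c$. Their reciprocals sum to at most $2/c$. For every allocation with $\sum_z\kappa_z\le L$, it follows that
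$$H(W)\ge\sum_z\gamma(\kappa_z)p_z\ln\min\{z,K\}-20\epsilon\ln(K+1)-2/c.\tag{7}$$

It remains to replace $\ln\min\{z,K\}$ by the larger quantity $\ln(1/p_z)$. Jensen's inequality gives
$$\sum_{z\le K}p_z\ln\frac1{zp_z}\le\ln(1+\ln K)+1.$$
States $z>K$ exist only if $K=L$. For these, Lemma 1, Cauchy–Schwarz and the bound $t\ln^2t\le1$ on $(0,1]$ give
$$\sum_{z>K}\gamma(\kappa_z)p_z\ln\frac1{Kp_z}\le\sqrt{8L}\Big(\sum_{z>K}\frac{p_z}K\Big)^{1/2}\le\sqrt8 .$$
Therefore
$$\Phi(p,L)\le\sup_{(\kappa_z)}\sum_z\gamma(\kappa_z)p_z\ln\min\{z,K\}+\ln(1+\ln K)+4.\tag{8}$$
Since $\epsilon$ is arbitrary, (7) and (8) prove $G_1(X,Y)\ge\Phi(p,L)-o(\ln K)$. ∎

### 6.6 Proof of Theorem 1: Upper Bound

We use Theorem 3, whose proof in Section 6.8 is independent of the rest. We first treat latents with no heavy state.

**Proposition 2.** *Suppose $K\to\infty$ and $p_1\le K^{-\beta}$ for a fixed $\beta>0$. Then $P$ dominates, entry by entry, a piece of mass $1-\Gamma-o(1)$, and $G_1(X,Y)\le(\Gamma+o(1))\ln K$.*

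*Proof.* We split $P$ into four parts.

*Exceptional rows and columns.* Take $A,B$ from Lemma 4(ii) with $J=[k]$ and $D=3\ln K$. By (2), their complements have measure $O(K^{-3})$. Delete the irregular rows and columns, the rows with $a_x\notin A$, and the columns with $b_y\notin B$.

Call a remaining pair *low* if $\langle a_x,b_y\rangle\le1-\Gamma-2\epsilon$. From the larger of the two alphabets, delete every index that lies in a low pair. A given index does so with probability at most $N\cdot N^{-1-\epsilon/2}$.

Whp the deleted rows and columns have weight $O(K^{-2})$. By Lemma 2(c), they carry mass $O(1/K)$. This part of $P$ occupies two rectangles, so it is a sum of $2\min\{k,N\}$ pieces. Since $\ln\min\{k,N\}\le K$, it costs $O(1)$ by (1). On the surviving rectangle, (3) gives
$$\langle\tilde a_x,\tilde b_y\rangle\ge1-\Gamma-7\epsilon.$$

*Rounding.* If $k\ge L$, put $\hat a_x=\tilde a_x$. If $k<L$, put $\hat a_{xz}=\epsilon\lfloor\min\{\tilde a_{xz},1/\epsilon\}/\epsilon\rfloor$. In this second case, regularity and the inequality $(a-1/\epsilon)_+\le\epsilon a^2$ give $\|\tilde a_x-\hat a_x\|\le7\epsilon$ for surviving rows. On the surviving rectangle, $\omega\nu\langle\tilde a_x-\hat a_x,\tilde b_y\rangle$ is then a sum of $k=K$ pieces of total mass at most $21\epsilon$. It costs at most $21\epsilon\ln K+1$.

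In both cases $\langle\hat a_x,\tilde b_y\rangle\ge1-\Gamma-28\epsilon$. This matrix has at most $e^\ell$ distinct rows or at most $e^\ell$ distinct columns, where $\ell=L$ in the first case and $\ell=k\ln(1+\epsilon^{-2})$ in the second. So $\ell=O(K)$.

*The floor.* Put $t=1-\Gamma-29\epsilon$, which is positive because $\Gamma<0.65$. The matrix $t\,\omega(x)\nu(y)$ on the surviving rectangle is one piece, of mass $t-o(1)$.

*The remainder.* The matrix $M(x,y)=\langle\hat a_x,\tilde b_y\rangle-t$ is at least $\epsilon$. Its entries are inner products of the vectors $(\hat a_x,1)$ and $(\tilde b_y,-t)$, which have norm at most 4. The corresponding part of $P$ has mass at most $1-t+o(1)$. By Theorem 3, it costs at most $(\Gamma+30\epsilon+o(1))\ln K$.

Adding the four costs and letting $\epsilon\to0$ proves the proposition. ∎

For uniform $p$, concavity gives $\Gamma=\gamma(L/k)$ and $\Phi(p,L)=\gamma(L/k)\ln k\ge\Gamma\ln K$. This settles the mediator graph.

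For the latent graph with general $p$, fix an integer $q\ge3$ and put $\beta=1/q$. Split $[k]$ into the following blocks, ignoring empty ones:
$$J_0=\{z\le K^\beta\},\qquad J_i=\{K^{i\beta}<z\le K^{(i+1)\beta}\}\quad(1\le i\le q-2),$$
$$J_*=\{K^{1-\beta}<z\le K^2\},\qquad J_\infty=\{z>K^2\}.$$
Let $P_J(x,y)=P(x,y,Z\in J)$. By (1), $\mathcal G(P_{J_0})\le\beta\ln K+1$. We claim that every other block satisfies
$$\mathcal G(P_J)\le\Gamma_J\ln\min\{|J|,L\}+o(\ln K).\tag{9}$$

There are three cases.

- If $J\ne J_\infty$ and $p(J)\le K^{-\beta/2}$, the true states give at most $K^2$ pieces, and the cost is $O(1)$.
- If $J=J_\infty$ and $p(J)\le1/K$, then $K=L$. Splitting along the smaller alphabet gives $N$ pieces, and the cost is $O(1)$.
- Otherwise, $P_J/p(J)$ is a random latent graph whose states have probability at most $K^{-\beta/2}$. Its parameter $\min\{|J|,L\}$ lies between $K^{\beta/2}$ and $K$. Proposition 2 applies to it, and $\mathcal G(P_J)\le p(J)\,\mathcal G(P_J/p(J))+1$ gives (9).

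If $J_\infty$ is nonempty, Lemma 1 and Cauchy–Schwarz give $\Gamma_{J_\infty}\le\sqrt{8L/K^2}=o(1)$. Summing over the blocks,
$$\frac{G_1(X,Y)}{\ln K}\le\beta+\gamma(\infty)\sum_{i=1}^{q-2}(i+1)\beta\,p(J_i)+\Gamma_{J_*}+o(1).$$

To compare this with $\Phi$, set $\kappa_z=K^{\beta/2}$ for all $z\le K^{1-\beta}$. This uses at most a fraction $K^{-\beta/2}$ of the budget. On $J_*$, use a nearly optimal allocation for $\Gamma_{J_*}$, multiplied by $1-K^{-\beta/2}$. Since $\ln(1/p_z)\ge\ln z$,
$$\frac{\Phi(p,L)}{\ln K}\ge\gamma(\infty)\sum_{i=1}^{q-2}i\beta\,p(J_i)+(1-\beta)\Gamma_{J_*}-o(1).$$
Hence $G_1(X,Y)\le\Phi(p,L)+(2\beta+o(1))\ln K$. Letting $q\to\infty$ completes the proof. ∎

### 6.7 Proof of Theorem 2

Take $i=\lfloor cK\rfloor$ in Proposition 1. Then $ip_i\le c$, and $i=\Theta(k)$ because $\kappa>0$. Also $\Gamma_{\{i+1,\dots,k\}}\ge(1-c)\gamma(L/k)$. So whp every admissible $W$, with probabilities $w_1\ge w_2\ge\cdots$, satisfies
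$$P(W>i)\ge\gamma(\kappa)-22\epsilon .$$
Take $\epsilon$ small enough that the right side is positive, and note that $w_j\le1/i$ for $j>i$.

If $r<1$, then $\sum_jw_j^r\ge i^{1-r}P(W>i)$, so $H_r(W)\ge\ln k-O(1)$. The true latent gives $G_r\le\ln k$.

If $r>1$, then $\sum_jw_j^r\le(1-\gamma(\kappa)+22\epsilon)^r+i^{1-r}$. In the other direction, Proposition 2 gives an admissible $W$ with $w_1\ge1-\gamma(\kappa)-o(1)$. Thus the supremum of $\sum_jw_j^r$ tends to $(1-\gamma(\kappa))^r$. ∎

### 6.8 Proof of Theorem 3

Transpose if necessary, and merge identical rows of $M$ by adding their weights. A decomposition of the merged matrix lifts to one of $Q$ with the same masses. So we may assume that $M$ has at most $e^\ell$ rows.

**Lemma 6.** *Suppose $M$ has at most $e^\ell$ rows, $M\ge\delta>0$, $\|M\|_*\le\Lambda$, and $Q=\omega\nu M$ has mass at most 1. There is $C=C(\Lambda,\delta)$ such that for every integer $h\ge C$,*
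$$\mathcal G(Q)\le|Q|\ln(h^5\ell)+\mathcal G(Q')+C .$$
*Here $Q'=\omega\nu M'\le Q$ for a matrix $M'$ defined on a subset of the columns, with $1/h\le M'\le C/h$ and $\|M'\|_*\le4^{h+1}\Lambda$.*

*Proof.* Constants $C_1,C_2,\dots$ depend only on $\Lambda,\delta$.

*An exact nonnegative expansion.* There are random sign vectors $s,t$ with $M(x,y)=\Lambda\,\mathbb E[s(x)t(y)]$. The coin $\mathbf 1[s(x)\ne t(y)]$ has mean $(1-M(x,y)/\Lambda)/2$. Feed independent copies of it to the Bernoulli factory with $\delta'=\delta/(2\Lambda)$, and make the factory read at least one flip. It outputs 0 with probability $M(x,y)/\Lambda$. Let
$$F_d(x,y)=\Lambda\,\mathbb P(\text{the factory reads exactly $d$ flips and outputs }0).$$
Then $\sum_{d\ge1}F_d=M$ and $\sum_ddF_d\le C_1$.

Each $F_d$ is the mean of a random piece. Draw the internal randomness of the factory, copies $(s_j,t_j)_{j\le d}$, and uniform $\alpha,\alpha'\in\{\pm1\}^d$, all independently. If the factory stops at step $d$ with output 0 on the flips $\mathbf 1[\alpha_j\ne\alpha'_j]$, take the piece
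$$4^d\Lambda\cdot\mathbf 1[s_j(x)=\alpha_j\ \forall j]\cdot\mathbf 1[t_j(y)=\alpha'_j\ \forall j].$$
Otherwise take zero. This piece has mean $F_d$. Its entries and its $\|\cdot\|_*$ norm are at most $4^d\Lambda$.

*Sampling.* For $d\le h$, let $\hat F_d$ be the average of $R_d=\lceil2\Lambda^216^dh^5\ell\rceil$ independent copies. By Hoeffding's inequality, a given entry differs from $F_d$ by more than $h^{-2}$ with probability at most $2e^{-4h\ell}$. Call a column *bad* if this happens in some row for some $d\le h$. A column is bad with probability at most $2he^{\ell-4h\ell}\le e^{-\ell}$.

Fix an outcome in which the bad columns have weight at most $e^{-\ell}$. They carry mass at most $\Lambda e^{-\ell}$, so splitting this part of $Q$ into rows costs at most $\Lambda+1$.

On the other columns,
$$M-\frac{C_1+1}h\le\sum_{d\le h}\hat F_d\le M+\frac1h,\qquad\sum_{d\le h}d\hat F_d\le C_1+1.$$
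For $h>2/\delta$, put $M_d=(1-\frac2{\delta h})\hat F_d$ and $M'=M-\sum_{d\le h}M_d$ on these columns. Since $\delta\le M\le\Lambda$, we get $1/h\le M'\le C_2/h$. The triangle inequality gives $\|M'\|_*\le4^{h+1}\Lambda$.

*Cost.* Let $\lambda_d$ be the mass of $\omega\nu M_d$. Then $\sum_d\lambda_d\le|Q|$ and $\sum_dd\lambda_d\le C_1+1$. By (1) and the inequality $\lambda\ln(1/\lambda)\le d\lambda+e^{-d}$, these matrices together cost at most
$$\sum_d\lambda_d\ln(R_d/\lambda_d)\le|Q|\ln(h^5\ell)+C_3 .\qquad∎$$

We apply the lemma twice. First take $h=\lceil\max\{\ell,C\}\rceil$. Then $|Q'|\le C/\ell$, and splitting $Q'$ into rows costs at most $C+1$. So every $Q$ as in the lemma satisfies
$$\mathcal G(Q)\le6|Q|\ln\ell+C'(\Lambda,\delta).\tag{10}$$

Now let $Q$ be as in Theorem 3. By Grothendieck's inequality, the lemma applies with $\Lambda=2R^2$. Take the constant value $h=\lceil6C/\epsilon\rceil$, so that $|Q'|\le\epsilon/6$. The matrix $M'$ satisfies the hypotheses of the lemma with parameters $(4^{h+1}\Lambda,1/h)$, which do not depend on $\ell$. Applying (10) to $Q'$ gives
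$$\mathcal G(Q)\le|Q|\ln\ell+\epsilon\ln\ell+C(R,\delta,\epsilon).\qquad∎$$

### 6.9 Proofs of Corollaries 1–3

In the mediator graph, Lemma 2(b) and the continuity of entropy give $H(Z)=(1-o(1))\ln k$. If $p$ is a uniform point of the simplex, then $H(p)\ge-\ln\sum_zp_z^2=\ln k-O(1)$ whp. Theorem 1 holds along every sequence of distributions $p$, so it holds uniformly in $p$ and applies to a random $p$.

For Corollary 1, the equal allocation and the bound $\gamma\le\gamma(\infty)$ give
$$\gamma(L/k)H(p)\le\Phi(p,L)\le\gamma(\infty)H(p),$$
and $L/k\to\infty$.

For Corollary 2, use $\Phi(p,L)=\gamma(L/k)\ln k$, the bound $K\le k$, and Lemma 1.

For Corollary 3, pass to a subsequence on which $k$ is bounded or tends to infinity. In the first case $G_1\le\ln k=O(1)$. In the second, Theorem 1 and (8) give $G_1\le(\gamma(\infty)+o(1))\ln K$, and $K\le\ln N$. The equality case follows from Corollary 1.

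Finally, Lemma 2(c), whose proof needs only $N\to\infty$, gives $H(X)\ge\ln(m/4)$ and $H(Y)\ge\ln(n/4)$ whp. This is the estimate for $\theta$ used in Section 4. ∎
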